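# A Square-Root Law for Symmetric Coordination, down to Exponentially Small Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Pivazyan and Shoham for common-payoff stochastic games ends with two agents randomizing until they hit an optimal action pair. With $m$ candidate actions each, this takes on the order of $m\log(1/\delta)$ trials to reach failure probability $\delta$. We study how far this can be improved when the optimal pairs form a hidden perfect matching. The agents start together, run the same rule with private coins and private action labels, and see only whether a trial succeeded.

For $2^{-m}\le\delta\le 1/m$ we show that the optimal number of trials is $m\sqrt{\log_m(1/\delta)}$, up to a factor $(\log(1/\delta))^{o(1)}$. The lower bound holds for all $\delta\le1/2$. The model is that of symmetric rendezvous on $m$ locations, where the best published bounds we know in this range are about $4m$ from below and $O(m\log(1/\delta)/\log\log m)$ from above.

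## 1 Introduction

Two agents who have learned a common-payoff game must still agree on one of its optima. [Pivazyan & Shoham 2002] treat this step without communication, shared coins or focal points. Both agents randomize among their optimal actions, and they stop when they detect an optimal pair. Theorem 5.4 of that paper uses the fact that the chance of $l$ failed trials decays exponentially in $l$. If each of an agent's $m$ optimal actions fits exactly one action of its partner, uniform play fails with probability $(1-1/m)^l$. We ask how much better any rule can do with the same information.

This is the symmetric rendezvous problem of [Anderson & Weber 1990]. Most work on it concerns the constant in the expected meeting time, which is $\Theta(m)$ [Bonamy et al. 2023; Cembrano, Fischer, & Klimm 2026; arXiv:2612.11388; arXiv:2612.13935]. The closest work is [Dani et al. 2016], which studies deadlines. It shows that every rule fails with constant probability within $(4-\epsilon)m$ trials, and that about $4m$ trials give failure probability $O(1/\log m)$. By repetition, $O(m\log(1/\delta)/\log\log m)$ trials give failure probability $\delta\le 1/m$.

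For both uniform play and repetition, the cost is linear in $\log(1/\delta)$. We show that over a wide range the optimal cost grows like its square root. Let $L(m,\delta)$ be the least number of trials, and let $k=\log(1/\delta)$. For an absolute constant $C$, all $m\ge4$ and all $\log m\le k\le m$,

$$\frac m{17}\sqrt{\frac k{\log m}}\;\le\;L(m,\delta)\;\le\;m\sqrt{\frac k{\log m}}\;2^{C\sqrt{\log k}}.\tag{1}$$

For example, failure probability $2^{-m}$ takes $m^{3/2\pm o(1)}$ trials, where the earlier rules take $m^{2-o(1)}$.

The lower bound depends on what the agents know. It does not cover agents who are given different roles, or who break symmetry by watching each other's actions, as in [Crawford & Haller 1990]. In particular, it does not cover agents who use a shared record of their earlier exploration for that purpose.

Section 2 defines the model, Section 3 proves the lower bound, and Section 4 gives the construction. Section 5 applies it to games with many states.

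## 2 Background

Logarithms are to base 2 unless a base is shown, and $[m]=\{1,\dots,m\}$ with $m\ge2$.

### 2.1 The Coordination Phase

In a common-payoff stochastic game (CP-SG), two agents observe a state, act simultaneously and receive the same reward. Fix a state in which each agent has $m$ candidate actions and the optimal pairs form a perfect matching. Each agent numbers its actions privately. The optimal pairs are therefore $(a,\sigma(a))$, $a\in[m]$, for an unknown permutation $\sigma$.

Until the first success, an agent observes only failures. Its behavior over $l$ trials is thus described by a random word in $[m]^l$.

**Definition 2.1** Words $x,y\in[m]^l$ *meet under* $\sigma$ if $y_t=\sigma(x_t)$ for some $t$. A *rule* is a distribution $\mu$ on $[m]^l$. Its *failure probability* is the probability that $x$ and $y$ do not meet under $\sigma$, where $x\sim\mu$, $y\sim\mu$ and the uniformly random permutation $\sigma$ are independent.

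**Definition 2.2** $F(m,l)$ is the least failure probability of a rule, and $L(m,\delta)$ is the least $l$ with $F(m,l)\le\delta$.

### 2.2 Codes

**Definition 2.3** A *code* of size $K$ and length $l$ is a list $x^1,\dots,x^K\in[m]^l$ such that $x^i$ and $x^{i'}$ meet under every permutation whenever $i\ne i'$.

Choosing a uniformly random entry of a code gives $F(m,l)\le1/K$. Two codes can be concatenated, by following each word of one with each word of the other. The result is a code, in which the sizes multiply and the lengths add.

The simplest code has size 2 and length $m$. One word *waits* at a single action while the other *sweeps* through all actions. Concatenation gives size at least $2^k$ at length $m\lceil k\rceil$.

The rendezvous codes of [Dani et al. 2016] are a special case of Definition 2.3. They require, for any two words, a set of $m$ trials on which one word waits and the other sweeps. We call these *wait-and-sweep codes*.

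## 3 Lower Bounds for Coordination in One State

[Dani et al. 2016] divide the actions of a word into frequent and rare ones, and handle the rare ones by estimating a permanent. We use the same division. Their estimates are for $l=O(m)$ and have an additive error $o(1)$, whereas we need to bound very small probabilities for every $l$.

The argument has two steps. We first show that rare actions do little better than uniform play. We then make all frequent actions useless by a pigeonhole argument. The first step is a standard switching argument.

**Theorem 3.1 (Avoidance)** *Let $E\subseteq R\times R$ have at most $\Delta$ pairs in each row and each column, where $|R|>2\Delta$. A uniformly random permutation $\sigma$ of $R$ satisfies $(a,\sigma(a))\notin E$ for all $a$ with probability at least $\exp(-|E|/(|R|-2\Delta))$.*

**Proof:** Add the pairs of $E$ one at a time. Let $E'$ be the set added so far, and let $(a,b)$ be the next pair. Take a permutation $\sigma$ that avoids $E'$ and has $\sigma(a)=b$. All but at most $1+2(\Delta-1)\le2\Delta$ elements $a'\in R$ satisfy

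$$a'\ne a,\qquad (a,\sigma(a'))\notin E',\qquad (a',b)\notin E'.$$

For such an $a'$, exchanging the values of $\sigma$ at $a$ and $a'$ gives a permutation that avoids $E'\cup\{(a,b)\}$. The new permutation determines $a'$, as the preimage of $b$, and hence it determines $\sigma$.

So among the permutations avoiding $E'$, those with $\sigma(a)\neq b$ outnumber the others by a factor of at least $|R|-2\Delta$. Their proportion is at least

$$\Bigl(1+\frac1{|R|-2\Delta}\Bigr)^{-1}\ge\exp\Bigl(-\frac1{|R|-2\Delta}\Bigr).$$

Multiply over the pairs of $E$. ■

Write $\lambda=\lceil l/m\rceil$. For an integer $1\le h\le m$, the number of subsets of $[l]$ with at most $h\lambda$ elements is at most

$$\sum_{i\le h\lambda}\binom{\lambda m}{i}\le\Bigl(\frac{em}h\Bigr)^{h\lambda}.\tag{2}$$

The pigeonhole step is easiest to see for wait-and-sweep codes.

**Theorem 3.2 (Wait and Sweep)** *A wait-and-sweep code of length $l$ has size at most $m^2(em)^{2\lambda}$.*

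**Proof:** For each word, record its two least frequent actions, breaking ties by index, and the trials at which each is played. There are at most $2\lambda$ such trials, so by (2) there are at most $m^2(em/2)^{2\lambda}2^{2\lambda}$ possible records. Suppose two words have the same record. On any set of trials where one sweeps, the other plays both recorded actions, and so does not wait. The records must therefore be distinct. ■

Such a code needs length $\Omega(mk/\log m)$ to have size $2^k$, so it cannot give the upper bound in (1). A general rule can make use of about $\lambda$ frequent actions at once. Disabling each of them costs a factor $m^{O(\lambda)}$ in probability, which leads to a quadratic exponent.

**Theorem 3.3 (Main)** *For all $m\ge2$ and $l\ge1$,*

$$F(m,l)\ge m^{-66\lceil l/m\rceil^2}.$$

*Consequently $L(m,\delta)\ge\frac m{17}\sqrt{\log_m(1/\delta)}$ for all $0<\delta\le1/2$.*

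**Proof:** Fix a rule. Suppose first that $\lambda>m/64$. The agents draw the same word with probability at least $m^{-l}$. Independently, $\sigma$ has no fixed point with probability at least $1/3\ge m^{-2}$. If both events occur, the agents fail. Since $l\le\lambda m<64\lambda^2$, the bound follows.

Now suppose $\lambda\le m/64$, and put $h=8\lambda\le m/8$. Sort the actions by their frequency in a word $x$, breaking ties by index. The *signature* of $x$ is the triple $(H,P,T)$, where

- $H$ is the set of the $h$ most frequent actions,
- $P$ is the set of the $h$ least frequent actions,
- $T=\{t:x_t\in P\}$.

Then $|T|\le hl/m\le h\lambda$, and each action outside $H$ occurs at most $l/h\le m/8$ times. By (2) and $h>e$, there are at most $m^{2h+h\lambda}$ signatures. By Cauchy–Schwarz, the two words $x,y$ have the same signature with probability at least $m^{-2h-h\lambda}$. Fix such a pair of words.

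The event that $\sigma(H)=P$ and $\sigma(P)=H$ has probability

$$\frac{(h!)^2(m-2h)!}{m!}\ge m^{-2h}.$$

Condition on it. If $x_t\in P$, then $y_t\in P$ while $\sigma(x_t)\in H$. If $x_t\in H$, then $y_t\notin P$ while $\sigma(x_t)\in P$. Trial $t$ can therefore succeed only if $x_t$ and $y_t$ both lie in $R=[m]\setminus(H\cup P)$.

The restriction of $\sigma$ to $R$ is a uniformly random permutation, and $|R|\ge3m/4$. At most $l$ pairs $(x_t,y_t)$ lie in $R\times R$, with at most $m/8$ in any row or column. By Theorem 3.1, $\sigma$ avoids all of them with probability at least $e^{-2l/m}\ge m^{-\lambda}$, where we used $m\ge64$. The failure probability is thus at least

$$m^{-4h-h\lambda-\lambda}=m^{-33\lambda-8\lambda^2}\ge m^{-41\lambda^2}.$$

For the second claim, let $l=L(m,\delta)$. For each $t$, the event $y_t=\sigma(x_t)$ has probability $1/m$, so $\delta\le1/2$ forces $l\ge m/2$. Hence $\lambda\le2l/m$, and $\log_m(1/\delta)\le264\,(l/m)^2\le(17\,l/m)^2$. ■

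## 4 Fast Coordination in One State

The proof of Theorem 3.3 suggests using a whole set $H$ of frequent actions. We split an agent's random index into shares, any $|H|$ of which determine it, and attach the shares to groups of actions. We then arrange that failing to hit $(a,\sigma(a))$, for $a\in H$, forces the agents to agree on the shares attached to $\sigma(a)$. Failure for every $a\in H$ will force their indices to be equal.

To encode one share we need a family of words in which any two display every pair in $H\times B$, for a group $B$. Words that pairwise display all pairs of letters are called qualitatively independent. [Gargano, Körner, & Vaccaro 1993] showed that long words of this kind over a fixed alphabet of size $q$ can carry asymptotically $2/q$ bits per letter. We need short words, and groups $B$ that may be much larger than $H$.

We borrow the idea of meeting different requirements at the first and last blocks where two messages differ [Gargano, Körner, & Vaccaro 1994]. We apply it in many directions at once, using lattice points on a sphere as in [Behrend 1946].

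**Definition 4.1** For $h=2^d$ with $d\ge1$, let $j=\lceil\sqrt d\,\rceil+2$, $Q=\{0,\dots,2^j-1\}^j$ and $Q'=\{q-q':q,q'\in Q\}$.

Since $\sqrt d\le j\le\sqrt d+3$, we have

$$h\le|Q|,\qquad |Q'|\le2^j|Q|\le h\,2^{7\sqrt d+12}.\tag{3}$$

**Theorem 4.1 (Isolation)** *There are points $p_v\in Q$, indexed by $v\in\mathbb F_2^d$, with the following property. For every nonempty $W\subseteq Q$ and every $v$, some $z\in Q'$ has $z+p_v\in W$ and $z+p_{v'}\notin W$ for all $v'\ne v$.*

**Proof:** The squared Euclidean norm takes at most $j4^j$ values on $Q$. Put $i=\lceil\sqrt d\,\rceil$. Some sphere about the origin then contains at least

$$\frac{2^{j(j-2)}}j=\frac{2^{i^2}4^i}{i+2}\ge h$$

points of $Q$. Let the $p_v$ be distinct points on that sphere.

Given $W$ and $v$, choose $q\in W$ minimizing $\langle q,p_v\rangle$, and set $z=q-p_v$. For $v'\neq v$ we have $\langle p_{v'},p_v\rangle<\langle p_v,p_v\rangle$. Therefore $\langle z+p_{v'},p_v\rangle<\langle q,p_v\rangle$, and $z+p_{v'}\notin W$. ■

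Next we store $D$ bits at each point of $Q$. The case $D=1$ already gives the square root in (1). Larger values of $D$ give the logarithm of $m$. For them we pair points $c$ and $c+\xi$ of a grid and compare inner products modulo an integer, an idea from the construction of induced matchings in [Fischer et al. 2002].

**Definition 4.2** With $h$ and $j$ as above, call $D$ *admissible* if $D=1$, or if $D$ is a power of two with $D\ge2^{j+1}\log(2D)$. Put $M=\max(D,2)$ and $g=hM^D$.

**Theorem 4.2 (One Share)** *Let $D$ be admissible, let $|H|=h$, and let $1\le|B|\le g$. The sets $H$ and $B$ may overlap. There is a list of $2^{hD/2}$ words over $H\cup B$, each of length $4|Q'|\,g\log M$, with the following property. For any two different entries $x,y$ and any $(a,b)\in H\times B$, some position $t$ has $(x_t,y_t)=(a,b)$.*

**Proof:** It suffices to treat the disjoint alphabets $H=\mathbb F_2^d$ and $B=\mathbb Z_M^D\times\mathbb F_2^d$. Mapping these onto the given sets preserves the property.

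*Messages.* A message is a function $u:Q\to\{0,1\}^D$, extended by zero outside $Q$. For $z\in Q'$ define $\xi_u(z)\in\mathbb Z^D$ by

$$\xi_u(z)=\sum_v u(z+p_v)\quad\text{if }D>1,\qquad\qquad \xi_u(z)=1\quad\text{if }D=1.$$

Classify messages by the list of residues $\|\xi_u(z)\|^2\bmod 2M$, for $z\in Q'$, and let $U$ be a largest class. If $D=1$, then $U$ contains all $2^{|Q|}$ messages. If $D>1$, then (3) and admissibility give

$$\log|U|\ge|Q|D-2^j|Q|\log(2D)\ge|Q|D/2.$$

In both cases $|U|\ge2^{hD/2}$. We use any $2^{hD/2}$ members of $U$.

*Separation.* Let $u\ne u'$ be in $U$, and let $v\in\mathbb F_2^d$. Apply Theorem 4.1 to the set of points where $u$ and $u'$ differ. It gives $z\in Q'$ such that

$$u(z+p_{v'})=u'(z+p_{v'})\ \text{ for all }v'\ne v,\qquad \eta:=u(z+p_v)-u'(z+p_v)\ne0.\tag{4}$$

We claim that

$$\langle\eta,\xi_{u'}(z)\rangle\not\equiv0\pmod M.\tag{5}$$

If $D=1$, the inner product is $\pm1$ and $M=2$. If $D>1$, then $\xi_u(z)=\xi_{u'}(z)+\eta$. Since $u$ and $u'$ are in the same class,

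$$2\langle\eta,\xi_{u'}(z)\rangle+\|\eta\|^2\equiv0\pmod{2M}.$$

If (5) failed, $2M$ would divide $\|\eta\|^2$. This is impossible because $1\le\|\eta\|^2\le D=M$.

*Words.* Positions are tuples $(z,c,\theta,i,w)$, in some fixed order, with

$$z\in Q',\quad c\in\mathbb Z_M^D,\quad\theta\in\{0,1\},\quad i\in[\log M],\quad w\in\mathbb F_2\times\mathbb F_2^d.$$

There are $4|Q'|\,g\log M$ positions. Let $\mathrm{bit}_i$ denote the $i$th binary digit of a residue modulo $M$. At each position, message $u$ has the value

$$f_u=w+\sum_v\mathrm{bit}_i\bigl(\langle u(z+p_v),c\rangle\bigr)\,(1,v)\ \in\ \mathbb F_2\times\mathbb F_2^d.$$

If $f_u=(0,a)$, the word of $u$ has the letter $a\in H$ there. If $f_u=(1,\beta)$, it has the letter $(c-\theta\,\xi_u(z),\ \beta)\in B$.

*Verification.* Let $x,y$ be the words of $u\ne u'$. Let $a\in H$ and $b=(c_0,\beta)\in B$, and put $v=a+\beta$. We choose a position one coordinate at a time.

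1. Take $z$ satisfying (4) and (5) for this $v$.
2. By (5), some $\theta\in\{0,1\}$ makes $c=c_0+\theta\,\xi_{u'}(z)$ satisfy $\langle\eta,c\rangle\not\equiv0\pmod M$.
3. Take a digit $i$ in which the residues $\langle u(z+p_v),c\rangle$ and $\langle u'(z+p_v),c\rangle$ differ. By (4), $f_u=f_{u'}+(1,v)$ for every $w$.
4. Take the $w$ for which $f_{u'}=(1,\beta)$.

At this position, $y$ has the letter $(c_0,\beta)=b$. Also $f_u=(0,\beta+v)=(0,a)$, so $x$ has the letter $a$. ■

The permutation might send all of $H$ into a single group, and then we would control only one share. We prevent this by letting the groups overlap, using the usual random construction of an expander.

**Theorem 4.3 (Spreading)** *Suppose $h=2^d\le g\le\sqrt m$. Put $N=\lceil2m/g\rceil$ and $r=2d+3$. There are sets $B_1,\dots,B_N\subseteq[m]$ of total size at most $rm$ such that every $h$-element subset of $[m]$ intersects at least $h$ of them.*

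**Proof:** We have $N/h\ge2\sqrt m/h\ge2$, and so

$$(N/h)^{r-1}\ge\frac{4m}{h^2}\,2^{r-3}=4m.$$

Let each action choose $r$ independent uniform indices in $[N]$ and join the corresponding sets. If the conclusion fails, then some $h$ actions have made all their choices within some set of $h$ indices. The probability of this is at most

$$\binom mh\binom Nh\Bigl(\frac hN\Bigr)^{rh}\le\Bigl(em\,(h/N)^{r-1}\Bigr)^h\le(e/4)^h<1.\qquad■$$

The shares will be the values of a polynomial, as in [Reed & Solomon 1960].

**Theorem 4.4 (Many Shares)** *Let $h=2^d$ with $d\ge1$, and let $D$ be admissible. Suppose that $g\le\sqrt m$ and $hD\ge2\log m$. Then there is a code over $[m]$ of size $2^{h^2D/2}$ and length at most $mh\,2^{O(\sqrt d)}\log M$.*

**Proof:** Fix a set $H\subseteq[m]$ of size $h$, and take $B_1,\dots,B_N$ from Theorem 4.3. Cut each $B_i$ into $\lceil|B_i|/g\rceil$ nonempty pieces of size at most $g$. The number of pieces is at most $N+rm/g\le(2d+6)m/g$.

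Let $\mathbb F$ be the field with $2^{hD/2}$ elements. Since $|\mathbb F|\ge m\ge N$, it contains distinct elements $\alpha_1,\dots,\alpha_N$. For each piece $B$, index the list given by Theorem 4.2 for $H$ and $B$ by the elements of $\mathbb F$.

The code has one word for each polynomial $\varphi$ over $\mathbb F$ of degree less than $h$. This word consists of one segment per piece, in a fixed order. The segment for a piece of $B_i$ is the entry of that piece's list indexed by $\varphi(\alpha_i)$. The size is $|\mathbb F|^h=2^{h^2D/2}$. The length is at most $8(d+3)\,m\,|Q'|\log M$, which is within the stated bound by (3).

Let $x,y$ be the words of polynomials $\varphi\ne\psi$, and let $\sigma$ be any permutation. The set $\sigma(H)$ intersects at least $h$ of the sets $B_i$, while $\varphi$ and $\psi$ agree at no more than $h-1$ points. Hence there are $i$ and $a\in H$ with $\sigma(a)\in B_i$ and $\varphi(\alpha_i)\ne\psi(\alpha_i)$. Consider the segment for the piece of $B_i$ that contains $\sigma(a)$. By Theorem 4.2, it has a position with $(x_t,y_t)=(a,\sigma(a))$. So $x$ and $y$ meet. ■

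It remains to choose the parameters.

**Theorem 4.5 (Main)** *There is an absolute constant $C$ such that, for all $m\ge4$ and $\log m\le k\le m$, there is a code over $[m]$ of size at least $2^k$ and length at most*

$$m\sqrt{k/\log m}\;2^{C\sqrt{\log k}}.$$

*Together with Theorem 3.3, this gives (1).*

**Proof:** Since $2\le k\le m$, the code of length $m\lceil k\rceil$ from Section 2.2 handles any bounded range of $m$ once $C$ is large enough. So assume that $m$ exceeds a sufficiently large absolute constant, and write $\kappa=\log\log m$.

*Case 1: $\sqrt{\log k}\ge\kappa/2$.* Here $k\ge2^{\kappa^2/4}\ge(\log m)^3$. Take $D=1$, and let $h$ be the power of two with $\sqrt k/4<h\le\sqrt k/2$. Then $g=2h\le\sqrt m$ and $h\ge2\log m$.

Theorem 4.4 gives a code of size at least $2^{k/32}$. Concatenating 32 copies gives size at least $2^k$ and length at most $m\sqrt k\,2^{O(\sqrt{\log k})}$. This suffices, because $\sqrt{\log m}=2^{\kappa/2}\le2^{\sqrt{\log k}}$.

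*Case 2: $\sqrt{\log k}<\kappa/2$.* Let $D$ and $h$ be the powers of two with

$$\frac{\log m}{8\kappa}<D\le\frac{\log m}{4\kappa},\qquad 16\kappa\sqrt{\frac k{\log m}}\le h<32\kappa\sqrt{\frac k{\log m}}.$$

For large $m$ we have $h\le k<2^{\kappa^2/4}\le m^{1/4}$. We check the hypotheses of Theorem 4.4.

- Since $j\le\sqrt{\log k}+3<\kappa/2+3$, we have $2^{j+1}\log(2D)\le16\kappa\sqrt{\log m}\le D$. So $D$ is admissible, and $M=D$.
- Since $D^D\le2^{\kappa D}\le m^{1/4}$, we have $g=hD^D\le\sqrt m$.
- Since $k\ge\log m$, we have $h\ge16\kappa$, and so $hD\ge2\log m$.

The logarithm of the size of the resulting code is $h^2D/2\ge16\kappa k\ge k$. Its length is at most

$$32\kappa^2\,m\sqrt{k/\log m}\;2^{O(\sqrt{\log k})}.$$

Finally, $\kappa\le\log k$, so the factor $32\kappa^2$ is absorbed in $2^{O(\sqrt{\log k})}$. ■

## 5 Coordination in Common-Payoff Stochastic Games

Suppose a game has $n$ states, and in each the optimal pairs form a perfect matching on $m\ge4$ candidate actions. Uniform play needs $\Theta(m\log(n/\delta))$ visits per state to settle all of them with probability $1-\delta$. The words of a code meet under every permutation, so a single random choice can serve all the states.

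**Algorithm 5.1** Both agents use the same code from Theorem 4.5, with $k=\log(1/\delta)$. Let $l$ be its length. Each agent does the following.

1. Draw one entry $x$ of the code uniformly at random.
2. On the $t$th visit to an unsettled state, for $t\le l$, play candidate action $x_t$.
3. If the pair played is optimal, mark the state as settled and keep that action there.

**Theorem 5.1 (Main)** *Let $m\ge4$ and $2^{-m}\le\delta\le1/m$. Consider a CP-SG in which each agent has $m$ candidate actions in every state, and the optimal pairs among them contain a perfect matching. Suppose the agents start Algorithm 5.1 together and can detect an optimal pair. With probability at least $1-\delta$, no state remains unsettled after being visited $l$ times, where*

$$l\le m\sqrt{\log_m(1/\delta)}\;2^{C\sqrt{\log\log(1/\delta)}}.$$

*This bound does not depend on the number of states. Already for one state, every rule in the sense of Definition 2.1 needs $l\ge\frac m{17}\sqrt{\log_m(1/\delta)}$.*

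**Proof:** The agents draw different entries with probability at least $1-\delta$. Their words then meet under every permutation, and in particular under a perfect matching of optimal pairs in each state. The lower bound is Theorem 3.3. ■

The agents need not know $\delta$, and the construction still helps when $\delta<2^{-m}$.

**Corollary 5.2** *For games and agents as in Theorem 5.1:*

*(a) A single algorithm attains the upper bound of that theorem, with a larger $C$, for all $2^{-m}\le\delta\le1/m$ simultaneously.*

*(b) If $k=\log(1/\delta)>m$, then $2k\sqrt m\,2^{C\sqrt{\log m}}$ visits per state suffice.*

**Proof:** For (a), concatenate independently drawn words from the codes for $k_i=\min(m,2^i\log m)$, $i=0,1,\dots$. Given $k\in[\log m,m]$, take the first $i$ with $2^i\log m\ge k$. The entries drawn for stage $i$ coincide with probability at most $2^{-k}$. Since $2^i\le2k/\log m$, the total length through stage $i$ is at most

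$$m\,2^{C\sqrt{\log(2k)}}\sum_{i'\le i}2^{i'/2}\le m\sqrt{k/\log m}\;2^{O(\sqrt{\log k})}.$$

For (b), concatenate $\lceil k/m\rceil\le2k/m$ copies of the code for $k=m$. ■

## 6 Summary

We considered identical agents with private labels who see only whether a trial succeeded. For $2^{-m}\le\delta\le1/m$, the optimal length of their coordination phase is $m\sqrt{\log_m(1/\delta)}$, up to a factor subpolynomial in $\log(1/\delta)$. Uniform play and all wait-and-sweep codes have a cost linear in $\log(1/\delta)$. The improvement comes from using many frequent actions at once, each testing a different share of the agents' random choices.

Our bounds leave two gaps. They do not decide whether the factor $2^{C\sqrt{\log k}}$ in (1) is needed. For $k>m$ they place $L(m,2^{-k})$ only between $\frac m{17}\sqrt{k/\log m}$ and $k\,m^{1/2+o(1)}$.
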